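# Limits of Minimum Ratio Methods for Node Weighted Steiner Trees and Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein and Ravi, and later Guha and Khuller, approximate node weighted Steiner trees by repeatedly contracting a tree that has at least $r$ terminals and the least weight per terminal. With $k$ terminals this gives a factor of about $\frac{r}{r-1}\ln k$, so raising $r$ appears to lead to $\ln k$. The best tree can be found in polynomial time for $r\le 3$. Guha and Khuller left the case $r=4$ open.

We show that for every $r\ge4$ the best ratio is NP-hard to approximate within $1+\delta$, for an absolute constant $\delta>0$. For every $\epsilon>0$ and all large $r$, it cannot be approximated within $16/15-\epsilon$ unless $NP\subseteq BPP$. In the other direction, we give an $(11/9+\epsilon)$-approximation for every fixed $r$. For the corresponding step in the weighted connected dominating set problem we find the limit exactly: the factor $e/(e-1)$ is attainable for every fixed $r$, and any smaller constant is NP-hard for large $r$. The lower bounds concern the greedy step, and not the approximability of the two problems themselves.

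## 1. Introduction

In the node weighted Steiner tree problem we are given a graph $G$ with nonnegative vertex weights and $k$ terminals, and we seek a lightest tree $OPT$ containing all the terminals. The problem contains set cover, so a factor of $(1-\epsilon)\ln k$ is not expected [4, 8]. See [9] for a recent account of the area.

Klein and Ravi [8] obtain a factor of $2\ln k$ by contracting spiders of minimum ratio of weight to terminals. The 2 arises because a spider may pay for two terminals and remove only one. Guha and Khuller [5] insist on three terminals. They find the best such tree by weighted matching and obtain $1.5\ln k$. For four terminals they introduce bramble-spiders, but leave open whether the best one can be found in polynomial time. By combining a greedy substitute with the smaller cases, they reach a factor approaching $1.35\ln k$. We ask how far this sequence of improvements can go.

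Our first result answers their question negatively, unless $P=NP$. From four terminals on, the best ratio cannot be approximated within $1+\delta$. This holds even for the easier task that the analysis needs, which is to approach the ratio of $OPT$ itself. Mixing trees of different sizes does not remove the loss. When many terminals are required, we raise the bound to $16/15-\epsilon$, assuming $NP\not\subseteq BPP$. We know of no earlier hardness result for this step. These bounds are proved in Section 3.

Our second result shows that the loss stays small. For every fixed number of required terminals, local search approximates the best ratio within $11/9+\epsilon$. The method therefore reaches $(11/9+\epsilon)\ln k+1$, whose leading constant is below the $1.35$ of [5]. The algorithm appears in Section 4. We do not close the gap between $16/15$ and $11/9$.

In Section 5 we turn to connected dominating sets, to which [5] applies the same method. Here our bounds meet at $e/(e-1)\approx1.58$ as the required size grows. The two problems differ because two trees that share a terminal are connected to each other, while two sets that dominate a common vertex need not be.

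Several tools come from earlier work. Our encoding of constraints as a packing problem follows Hazan, Safra and Schwartz [6] and Lee, Svensson and Thiery [11], and uses Feige's partition systems [4]. It needs hard constraint graphs of degree four. In Appendix A we derive these from a theorem of Minzer and Zheng [12], by adapting the counting argument that Lee and Manurangsi [10] give for large degrees.

## 2. Preliminaries

The graph is connected, terminals have weight zero, and $2\le r\le k$. A lightest tree containing a constant number of given vertices can be found in polynomial time, by the dynamic program of [3] applied to vertex weights.

**Definition 1:** Let $t(T)$ be the number of terminals in a tree $T$. The *ratio* of $T$ is $w(T)/t(T)$. An *$r+$ tree* is a tree with $t(T)\ge r$. The least ratio of an $r+$ tree is denoted by $\gamma_r$.

**Definition 2:** An *$\alpha$-step of order $r$* is a polynomial time algorithm that finds an $r+$ tree of ratio at most $\alpha\,w(OPT)/k$.

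Since $\gamma_r\le w(OPT)/k$, an $\alpha$-approximation for the minimum ratio $r+$ tree is an $\alpha$-step. We prove lower bounds for steps and upper bounds for approximations, so each bound applies to both.

As in [5], we may move every terminal to a new pendant vertex, so that terminals are leaves. This changes neither $w(OPT)$ nor $\gamma_r$. The next three lemmas restate arguments of [5] for general $r$.

**Lemma 2.1:** Let marks be placed on the vertices of a tree $T$, possibly several on one vertex. Suppose no edge has at least $r$ marks on each side. Then there is a vertex $v$ such that every component of $T-v$ has fewer than $r$ marks.

*Proof:* Direct each edge away from a side with fewer than $r$ marks, and let $v$ be a sink. □

**Lemma 2.2:** Some $r+$ tree $T$ of ratio $\gamma_r$ has only terminals as leaves, and has a vertex $v$, its *center*, such that every component of $T-v$ has fewer than $r$ terminals.

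*Proof:* Take an $r+$ tree of ratio $\gamma_r$ with the fewest vertices. Its leaves are terminals. If an edge had $r$ terminals on each side, one side would be a smaller $r+$ tree of no greater ratio. Now apply Lemma 2.1. □

For $r=4$ this tree is a bramble-spider in the sense of [5]. Thus the minimum ratio of a $4+$ bramble-spider is $\gamma_4$.

**Lemma 2.3:** For fixed $r$, an $\alpha$-step of order $r$ yields a Steiner tree of weight at most $\left(\alpha\frac{r}{r-1}\ln k+1\right)w(OPT)$.

*Proof:* While $n_i\ge r$ terminals remain, run the step and contract its tree to a terminal. This does not increase the optimum. If the tree has $t\ge r$ terminals, then $n_i-n_{i+1}=t-1\ge\frac{r-1}{r}t$. Its weight is therefore at most
$$\alpha\frac{r}{r-1}\cdot\frac{n_i-n_{i+1}}{n_i}\,w(OPT)\le\alpha\frac{r}{r-1}\,w(OPT)\ln\frac{n_i}{n_{i+1}}.$$
Sum over $i$, and connect the remaining terminals optimally. □

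## 3. Lower Bounds for Node Weighted Steiner Trees

Our instances have one heavy center, which is worth buying only if many disjoint branches can be attached to it. Overlapping branches form trees that avoid the center, and we must keep these trees expensive. For this we require every overlap to be large.

**Definition 3:** An *$(s,L)$-system*, where $s\ge L\ge 1$, is a family of $s$-element sets in which any two sets that meet share at least $L$ elements. A *packing* is a family of pairwise disjoint sets. The size of a largest packing in the system is denoted by $\nu$.

Take an $(s,L)$-system on $k$ elements, an integer $h\ge2$, and a rational number $\nu_0\ge0$. Put $\sigma=L(1-1/h)$, and build the following graph.

- The elements are the terminals.
- There is a vertex $z$ of weight $\sigma\nu_0$.
- Each set has a *set vertex* of weight $s-\sigma$, adjacent to $z$ and to the elements of the set.
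- Each element has a *leg vertex* of weight 1, adjacent to $z$ and to that element.

**Lemma 3.1:** In this graph $w(OPT)\le k-\sigma(\nu-\nu_0)$. If $\nu\le\nu_0$, then every tree $T$ with $t(T)\ge2$ has $w(T)\ge t(T)-\sigma$, and every tree with $t(T)>(h-1)s$ has $w(T)\ge t(T)$.

*Proof:* Take $z$, a largest packing, and the legs of the uncovered elements. Their weight is $\sigma\nu_0+\nu(s-\sigma)+k-s\nu$, which gives the first claim.

Call a family of $m\ge1$ sets *connected* if its intersection graph is connected. Such a family can be ordered so that each set after the first meets an earlier one. It therefore covers at most $sm-L(m-1)$ elements. Its weight is $m(s-\sigma)$, so
$$(\text{elements covered})-(\text{weight})\le L(1-m/h)\le\sigma. \tag{1}$$

Suppose $z\notin T$. Leg vertices in $T$ are then leaves and may be ignored. The set vertices of $T$ form a connected family that covers its terminals, so (1) gives $w(T)\ge t(T)-\sigma$. If $t(T)>(h-1)s$, then $m\ge h$, and (1) gives $w(T)\ge t(T)$.

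Suppose $z\in T$. Split the set vertices of $T$ into maximal connected families. There are at most $\nu$ of these, since one set from each forms a packing. Every terminal of $T$ is covered by one of these families or has its leg in $T$. By (1),
$$t(T)\le w(T)-w(z)+\sigma\nu\le w(T).\qquad\square$$

**Theorem 3.2:** There is a constant $\delta>0$ for which the following hold unless $P=NP$.

(a) For no $r\ge4$ is there a $(1+\delta)$-step of order $r$. In particular, the minimum ratio $4+$ bramble-spider cannot be approximated within $1+\delta$.

(b) No polynomial time algorithm always finds a tree $T$, with any number $t(T)\ge2$ of terminals, such that
$$\frac{w(T)}{t(T)-1}\le(1+\delta)\frac{w(OPT)}{k-1}.$$

*Proof:* Petrank [13] proved that, for some rational $\delta_0>0$, it is NP-hard to distinguish families of triples on $k$ elements with $\nu=k/3$ from those with $\nu\le(1-\delta_0)k/3$. A family of triples is a $(3,1)$-system. Apply Lemma 3.1 with $h=2$ and $\nu_0=(1-\delta_0)k/3$, and put $\delta=\delta_0/6$.

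In the first case $w(OPT)\le(1-\delta)k$. A step as in (a) then returns a tree of ratio below 1. For $k>1/\delta^2$, an algorithm as in (b) returns a tree with $w(T)<t(T)-1$.

In the second case every $4+$ tree has ratio at least 1, and every tree with $t(T)\ge2$ has $w(T)\ge t(T)-1/2$. So either algorithm would distinguish the two cases. □

Contracting $T$ removes $t(T)-1$ terminals. Part (b) therefore also covers algorithms that choose among trees of several sizes.

### A Larger Gap

When $r$ is large, the sets may be large enough to encode labels from a large alphabet.

**Definition 4:** A *constraint graph* is a loopless multigraph with an alphabet $\Sigma$ and, for each edge, a set of allowed pairs of labels for its ends. Its *value* is the largest fraction of edges satisfied by one labeling of the vertices.

The following lemma is proved in Appendix A.

**Lemma 3.3:** For every $\eta\in(0,1/4)$ there is an alphabet size $R\ge2$ for which it is NP-hard, under randomized reductions, to distinguish 4-regular constraint graphs of value at least $1-\eta$ from those of value at most $1/2+\eta$.

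**Theorem 3.4:** For every $\epsilon>0$ there is an $r_0$ such that, unless $NP\subseteq BPP$, there is no $(16/15-\epsilon)$-step of any order $r\ge r_0$.

*Proof:* Take a constraint graph from Lemma 3.3, with $\eta$ rational. Let it have $m$ edges, and hence $m/2$ vertices. At each vertex number the incident edges $1,2,3,4$. Put $L=4^{R-2}$.

Give each vertex $u$ its own copy of $\{1,2,3,4\}^\Sigma$. These copies together form the ground set, so $k=8Lm$. Let $P(u,i,a)$ consist of the $4L$ points $x$ in the copy of $u$ with $x_a=i$. Two such parts in one copy share exactly $L$ points if their labels differ. If their labels agree, they are equal or disjoint.

Let $uv$ be an edge, numbered $i$ at $u$ and $j$ at $v$. For each allowed pair $(a,b)$ of this edge, create the set $P(u,i,a)\cup P(v,j,b)$. These sets form an $(8L,L)$-system.

The edges satisfied by a labeling give a packing. Conversely, the sets of a packing use at most one label at each vertex. They therefore come from distinct edges, all satisfied by one labeling. Hence $\nu/m$ is the value of the constraint graph.

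Apply Lemma 3.1 with $\nu_0=(1/2+\eta)m$, and put $r_0=8Lh$. If the value is at most $1/2+\eta$, then every $r+$ tree with $r\ge r_0$ has ratio at least 1. If the value is at least $1-\eta$, then
$$\frac{w(OPT)}{k}\le1-\frac18\Big(1-\frac1h\Big)\Big(\frac12-2\eta\Big).$$
The right side tends to $15/16$ as $h\to\infty$ and $\eta\to0$. For suitable constants $h$ and $\eta$, a $(16/15-\epsilon)$-step would return a tree of ratio below 1, and so would distinguish the two cases. □

## 4. Algorithm for Minimum Ratio Trees

Overlapping branches limited the gap in Section 3, and we now exploit them in an algorithm. We first examine all small trees. If none is good, we pack branches around a center by bounded exchanges, as Arkin and Hassin [1] do for weighted set packing. The failure of the first search is what makes the second one accurate.

Assume that terminals are leaves. Fix $r$ and an integer $N\ge7$, put $\theta=2/11$, and let $\gamma>0$ be a target ratio.

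**Definition 5:** Fix a nonterminal $v$. A *branch* is a set $B$ of between 1 and $r-1$ terminals such that some tree in $G-v$ contains $B$ and a neighbor of $v$. Let $T_B$ be a lightest such tree. Let $c(B)$ be $w(T_B)/\gamma$, rounded up to a multiple of $1/N$. Put
$$p(B)=|B|-c(B),\qquad q(B)=(1-\theta)|B|-c(B).$$
For a family of branches, $p$ and $q$ denote the sums over its members.

A nonempty subset of a branch $B$ is again a branch, of cost at most $c(B)$.

**Algorithm** (for the target $\gamma$)

**Step 1.** For each set $X$ of terminals with $r\le|X|\le Nr^5$, find a lightest tree containing $X$. If its weight is at most $\gamma|X|$, return it.

**Step 2.** For each nonterminal $v$, start with the empty packing $\mathcal A$. An *exchange* inserts at most $r^3$ pairwise disjoint branches with $q>0$, and removes the old members of $\mathcal A$ that meet them. Perform exchanges as long as some exchange increases $q(\mathcal A)$.

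**Step 3.** If for some $v$ the final packing covers at least $r$ terminals and has $p(\mathcal A)\ge w(v)/\gamma$, return a tree spanning $v$ and the trees $T_A$ with $A\in\mathcal A$.

Any tree returned is an $r+$ tree of ratio at most $\gamma$. In Step 3 this holds because its weight is at most $w(v)+\gamma\sum_A c(A)\le\gamma\sum_A|A|$.

Each exchange raises $q(\mathcal A)$ by at least $1/(11N)$, and $q(\mathcal A)\le k$. The running time is thus polynomial for fixed $r$ and $N$, though the exponent is large.

### 4.1. Proof of Approximation Factor

**Theorem 4.1:** For every fixed $r\ge2$ and $\epsilon>0$, an $r+$ tree of ratio at most $(11/9+\epsilon)\gamma_r$ can be found in polynomial time.

The theorem rests on the following lemma, whose proof comes afterwards.

**Lemma 4.2:** Suppose Step 1 returns nothing. Then for each $v$, the final packing $\mathcal A$ satisfies $p(\mathcal A)\ge q(\mathcal O)$ for every packing $\mathcal O$ of branches.

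*Proof (of Theorem 4.1):* We claim that the algorithm returns a tree whenever $\gamma_r\le(1-\theta-2/N)\gamma$. Let $T$ and $v$ be as in Lemma 2.2, and put $t=t(T)$. Assume that Step 1 returns nothing. Then $t>Nr^5$. In particular, $v$ is not a leaf, so it is not a terminal.

The terminal sets of the components of $T-v$ form a packing $\mathcal O$ of at most $t$ branches. Allowing for rounding,
$$q(\mathcal O)\ge(1-\theta)t-\frac{w(T)-w(v)}{\gamma}-\frac tN\ge\frac{w(v)}{\gamma}+\frac tN.$$
By Lemma 4.2, $p(\mathcal A)\ge w(v)/\gamma+r$. Since $\mathcal A$ covers at least $p(\mathcal A)$ terminals, Step 3 returns a tree. This proves the claim.

It remains to choose $\gamma$. Let $W$ be the least weight of an $r+$ tree, found by trying all sets of $r$ terminals. Then $W/k\le\gamma_r\le W$. If $W=0$ we are done. Otherwise try the targets $\gamma=(1+1/N)^iW/k$, for $i=0,1,\dots$, until one succeeds. This takes $O(N\log k)$ trials, and gives a ratio of at most
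$$\frac{1+1/N}{9/11-2/N}\,\gamma_r.$$
Take $N$ large. □

*Proof (of Lemma 4.2):* For $Z\subseteq\mathcal O$, let $\mathcal A(Z)$ consist of the members of $\mathcal A$ that meet a member of $Z$. For $A\in\mathcal A(Z)$, let $\tau_A$ be the number of terminals of $A$ covered by $Z$.

*An exchange.* If $|Z|\le r^3$, then
$$q(Z)\le\sum_{A\in\mathcal A(Z)}\min\{q(A),\,(1-\theta)\tau_A\}. \tag{2}$$
To see this, call $A$ *protected* if $q(A)>(1-\theta)\tau_A$. Delete the terminals of protected branches from the members of $Z$. Each deletion lowers $q(Z)$ by at most $1-\theta$, where an empty set has value zero. Discard the members of nonpositive value and insert the rest. Only unprotected members of $\mathcal A(Z)$ are removed. This exchange does not increase $q(\mathcal A)$, and (2) follows.

*Grouping.* Join two members of $\mathcal O$ if some member of $\mathcal A$ meets both. The resulting graph has maximum degree less than $r^2$. Call each component with fewer than $r$ vertices a *small group*.

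In every other component take a spanning tree, and repeatedly delete an edge that leaves at least $r$ vertices on each side. Call the resulting vertex sets *large groups*. A large group is connected and has at least $r$ members. By Lemma 2.1, with one mark on each vertex, it has at most $1+r^2(r-1)\le r^3$ members.

For a small group $Z$, inequality (2) gives
$$q(Z)\le p(\mathcal A(Z)), \tag{3}$$
and the members of $\mathcal A(Z)$ meet no other group.

*Large groups.* Let $Z$ be a large group, and let $X$ be the union of the branches in $Z$ and $\mathcal A(Z)$. Then
$$|X|=\sum_{O\in Z}|O|+\sum_{A\in\mathcal A(Z)}(|A|-\tau_A),\qquad r\le|X|\le r^5.$$
The trees of these branches have a connected union, since $Z$ is connected. As Step 1 returned nothing, the costs $c$ of the branches sum to more than $|X|$. Equivalently,
$$p(Z)<\sum_{A\in\mathcal A(Z)}(\tau_A-p(A)).$$
Also $p(Z)=q(Z)+\theta\sum_{O\in Z}|O|\ge q(Z)+\theta\sum_A\tau_A$. Hence
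$$q(Z)\le\sum_{A\in\mathcal A(Z)}\big((1-\theta)\tau_A-p(A)\big). \tag{4}$$

We claim that $5/7$ times (2) plus $2/7$ times (4) gives
$$q(Z)\le\sum_{A\in\mathcal A(Z)}\frac{\tau_A}{|A|}\,p(A). \tag{5}$$
We check this term by term. Write $\tau_A=x|A|$ and $q(A)=\frac9{11}u|A|$, where $x,u\in[0,1]$. Then $p(A)=\frac{2+9u}{11}|A|$. After multiplication by $77/|A|$, the inequality needed for $A$ is
$$45\min\{u,x\}+2(9x-2-9u)\le7x(2+9u).$$
The right side minus the left side is
$$F(x)=63ux-4x+4+18u-45\min\{u,x\}.$$
This function is linear on $[0,u]$ and on $[u,1]$. Its values at the endpoints are
$$F(0)=4+18u,\qquad F(u)=63u^2-31u+4,\qquad F(1)=36u.$$
All three are nonnegative, the second because $31^2<4\cdot63\cdot4$. This proves (5).

Finally, sum (3) and (5) over the groups. For each $A$, the numbers $\tau_A$ from different groups sum to at most $|A|$, and $p(A)>0$. Thus $A$ is charged at most $p(A)$, and $q(\mathcal O)\le p(\mathcal A)$. □

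Taking $r$ large in Lemma 2.3 gives the following.

**Corollary 4.3:** For every fixed $\epsilon>0$, repeated contraction of these trees approximates the node weighted Steiner tree problem within $(11/9+\epsilon)\ln k+1$.

Closing the gap from above would involve small cases of set packing. In the graph of Section 3 with $s=4$ and $L=1$, the vertex $z$ and a largest packing form a tree of ratio $1-\sigma(\nu-\nu_0)/(4\nu)$. Suppose Theorem 4.1 held with a constant below $10/9$. Taking $h$ large and trying each $\nu_0$, we could then estimate $\nu$ within a factor below $5/3$, which is Cygan's ratio for 4-set packing [2].

## 5. Application to Connected Dominating Sets

The algorithm of [5] for this problem colors its chosen vertices black. The role of the terminals is played by the *pieces*, which are the black components and the undominated vertices. A tree does not pay for its leaves. We describe such a tree by the connected set that it buys.

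**Definition 6:** A connected vertex set $X$ *touches* a piece if the closed neighborhood of $X$ meets it. Let $t(X)$ be the number of pieces touched, and let black vertices have weight zero. The *ratio* of $X$ is $w(X)/t(X)$, and $X$ is an *$r+$ set* if $t(X)\ge r$.

At the start all $n$ vertices are pieces, and an optimal connected dominating set $OPT$ has ratio $w(OPT)/n$. The upper bound below uses the greedy analysis of budgeted coverage [7]. The lower bound uses Feige's construction [4].

**Theorem 5.1:** For every fixed $r\ge2$, the minimum ratio $r+$ set can be approximated within $e/(e-1)$ in polynomial time.

*Proof:* For each collection of between $r$ and $4r$ pieces, find a lightest connected set touching them. This can be done by guessing one touching vertex for each piece.

Next, for each vertex $v$, run the following procedure. For a nonempty set $B$ of fewer than $r$ pieces, let $d(B)$ be the least value of $w(Y)-w(v)$ over connected sets $Y\ni v$ that touch all of $B$. Repeatedly choose such a set $B$ of unchosen pieces that minimizes $d(B)/|B|$. After each choice, record the union of the sets $Y$ used so far. Return the best $r+$ set found overall.

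Let $X$ be an optimal set with the fewest vertices, and put $t=t(X)$. We may assume $t>4r$. In a spanning tree of $X$, mark one touching vertex for each touched piece. As in Lemma 2.2, there is a vertex $v$ whose removal leaves components with fewer than $r$ marks. Treat the pieces marked at $v$ as singletons. The $t$ pieces are then partitioned into sets $B$ with $\sum d(B)\le C$, where $C=w(X)-w(v)$.

So for this $v$, after $y<t$ pieces have been chosen, the next choice costs at most $C/(t-y)$ per piece. Interpolate the accumulated cost linearly between choices. At $y^*=(1-1/e)t$ it is at most
$$\int_0^{y^*}\frac{C\,dy}{t-y}=C.$$
Hence one of the two recorded sets on either side of $y^*$ has ratio at most $(w(v)+C)/y^*=\frac e{e-1}\,w(X)/t$. Both touch at least $y^*-r\ge r$ pieces. □

**Theorem 5.2:** For every $\epsilon>0$ there is an $r_0$ such that, for $r\ge r_0$, it is NP-hard to find an $r+$ set of ratio at most $\left(\frac e{e-1}-\epsilon\right)w(OPT)/n$ when no vertex is black.

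*Proof:* A *projection game* is a bipartite constraint graph in which each edge $f$ has a map $\phi_f$ from left labels to right labels, and allows the pairs $(a,\phi_f(a))$. For every $\zeta>0$, it is NP-hard to distinguish value 1 from value at most $\zeta$ in biregular projection games whose degrees and alphabets are constants depending on $\zeta$ [4, 14]. Fix a large integer $h$ and take $\zeta=1/(2h^5)$. Let $\Sigma$ be the right alphabet and $n_0$ the number of left vertices.

*The graph.* For each right vertex and each sequence $f_1,\dots,f_h$ of edges at it, repetitions allowed, create a *block*. It consists of $Q$ copies of $\{1,\dots,h\}^\Sigma$, whose points we call *elements*. Let $u_i$ denote the left end of $f_i$.

For each left vertex $u$ and label $a$, create a vertex $y(u,a)$. In each block, join $y(u_i,a)$ to the elements $x$ with $x_{\phi_{f_i}(a)}=i$. Add a vertex $z$ adjacent to every $y(u,a)$, and join all the elements by a path.

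Let $M$ be the number of elements. Choose the constant $Q$ so that there are at most $M/h$ other vertices. Choose rationals
$$\beta\ge\frac{h}{e(h-1)},\qquad \omega\ge1-\frac2e+\frac2h,$$
each within $1/h$ of its bound. Give each $y(u,a)$ weight $\beta M/n_0$, give $z$ weight $\omega M$, and give each element weight $n$.

*Value 1.* The vertex $z$ and the vertices $y(u,a)$ of a satisfying labeling form a connected dominating set. Thus
$$w(OPT)/n\le\omega+\beta=1-1/e+O(1/h).$$

*Value at most $\zeta$.* Let $r_0$ exceed the size of the closed neighborhood of every $y(u,a)$, which is bounded by a constant. We show that every $r+$ set $X$ has ratio at least 1. This is clear if $X$ contains an element. Otherwise $X$ contains $z$, since it cannot be a single vertex $y(u,a)$.

Let $\Lambda(u)=\{a:y(u,a)\in X\}$, and let $\ell$ be the average size of these lists. Then $w(X)=(\omega+\beta\ell)M$. For a block put $g=\sum_i|\Lambda(u_i)|/(h-1)$. By biregularity, the average of $g$ over the blocks is $h\ell/(h-1)$.

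Call a block *bad* if $g<2$ and the sets $\phi_{f_i}(\Lambda(u_i))$, $1\le i\le h$, are not pairwise disjoint. In any other block the dominated fraction is at most $1-2/e+g/e$. This is trivial for $g\ge2$. For $g<2$, the undominated fraction is at least
$$(1-1/h)^{g(h-1)}\ge e^{-g}\ge(2-g)/e.$$

To count bad blocks, label each left vertex at random from its list. Label each right vertex by choosing a random incident edge and projecting a fresh random label from the list at its left end. Use arbitrary labels for empty lists. Fix $i\ne j$. A random edge and the edge chosen by its right end are distributed as $(f_i,f_j)$ in a random block. If the two lists have size below $2h$ and their projections meet, the first edge is satisfied with probability at least $1/(4h^2)$. The bad blocks therefore form a fraction of at most $\binom h2\cdot4h^2\zeta\le1/h$.

Adding the bad blocks and the vertices that are not elements, we get
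$$t(X)\le\Big(1-\frac2e+\frac{h\ell}{e(h-1)}+\frac2h\Big)M\le w(X).$$
For large $h$, an algorithm as in the statement would distinguish the two cases. □

Thus, unless $P=NP$, for connected dominating sets the analysis of Lemma 2.3 gives a worse constant for large $r$ than the $1.5$ it gives for $r=3$.

## A. Constraint Graphs of Degree Four

We start from the following result.

**Theorem A.1** (Minzer and Zheng [12, Theorem 1.3])**:** For all $\epsilon,\eta>0$ there are arbitrarily large $R$ for which the following is NP-hard. Given a projection game with at most $R$ left and right labels in total, distinguish value at least $1-\eta$ from value at most $R^{-(1-\epsilon)}$.

*Proof (of Lemma 3.3):* Apply Theorem A.1 with $\epsilon=\eta/2$, and use the union of the two alphabets as $\Sigma$. Replace each edge by four parallel copies. Replace each vertex of original degree $d$ by $d$ clones with four slots each. Assign its $4d$ edge ends to these slots by a uniformly random bijection, independently for different vertices. The result is 4-regular, with some number $n$ of vertices and $m=2n$ edges.

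Giving each clone the label of its original shows that the value does not decrease. This settles the first case.

Suppose the original value is at most $\zeta=R^{-(1-\epsilon)}$, and fix a labeling of the clones. Consider first a different experiment, in which every edge end picks a uniformly random slot of its vertex, independently of the others. The edges are then satisfied independently. The expected number satisfied is at most $m\zeta$, as we see by giving each original vertex the label of a random clone.

Put $j=\lceil(1/2+\eta)m\rceil$, so that $(1+2\eta)n\le j\le2n$. The probability that at least $j$ edges are satisfied is at most
$$\frac{(m\zeta)^j}{j!}\le(2e\zeta)^j\le(2e)^{2n}R^{-(1+\eta)n}.$$
The last step uses $(1-\eta/2)(1+2\eta)\ge1+\eta$.

Our construction is this experiment conditioned on all the assignments being bijections. That event has probability
$$\prod\frac{(4d)!}{(4d)^{4d}}\ge e^{-4n},$$
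where the product is over the original vertices of positive degree. There are at most $R^n$ labelings. So the probability that the new value exceeds $1/2+\eta$ is at most
$$R^n\,e^{4n}\,(2e)^{2n}R^{-(1+\eta)n}=\big(4e^6R^{-\eta}\big)^n.$$
This is below $1/3$ when $R$ is large. □
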